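# Weighted generalized ψ-estimators of a vector parameter: sharp sample sizes for existence and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real parameter, Barczy and Páles proved that weighted generalized $\psi$-estimators exist uniquely for all sample sizes once they do so for samples of size two, provided that $\psi$ vanishes at the one-point estimators. We extend this theorem to parameters in $\mathbb R^d$ and remove the proviso: samples of size $d+1$ suffice, for an arbitrary function $\psi$. For usual $\psi$-estimators (Z-estimators) with $\psi$ continuous in the parameter, we prove that all weighted estimating equations are well posed once those with $2d$ observations are. Both $d+1$ and $2d$ are optimal in every dimension. For a real parameter, we also give a necessary and sufficient condition for the existence of all unweighted estimators. The results are applied to $\psi$-expectation functions.

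## 1 Introduction

Since the work of Huber [6], many estimators have been studied as solutions of estimating equations. Let $X$ be a nonempty set, let $\Theta\subseteq\mathbb R^d$ be a nonempty open convex set, and let $\psi:X\times\Theta\to\mathbb R^d$. Observations $\mathbf x=(x_1,\dots,x_n)\in X^n$ with weights $\lambda=(\lambda_1,\dots,\lambda_n)$ lead to the equation
$$\psi_{\mathbf x,\lambda}(t):=\sum_{i=1}^n\lambda_i\psi(x_i,t)=0,\qquad t\in\Theta. \tag{1.1}$$
Its solution is called a weighted $\psi$-estimator or Z-estimator. For discontinuous $\psi$, as in quantile estimation, there may be no solution. In the case $d=1$, Barczy and Páles [2] therefore defined the *weighted generalized $\psi$-estimator* as the point where $\psi_{\mathbf x,\lambda}$ changes sign.

We keep $X$, $\Theta$, $d$ and $\psi$ as above throughout. We write $\mathbb N=\{1,2,\dots\}$, $\Lambda_n=[0,\infty)^n\setminus\{0\}$ and $\Delta_n=\{\lambda\in\Lambda_n:\sum_i\lambda_i=1\}$. The set $\partial\Delta_n$ consists of the elements of $\Delta_n$ having a zero coordinate. The words "increasing" and "decreasing" are meant in the weak sense. We consider two problems.

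*Problem 1.* Decide whether the generalized, or the usual, $\psi$-estimator exists uniquely for all samples. In particular, find the smallest sample size on which this can be checked.

*Problem 2.* Given an $X$-valued random variable $\xi$, decide whether $t\mapsto\mathbb E(\psi(\xi,t))$ has a point of sign change, and whether it has at most one zero.

The closest earlier result is the main theorem of Barczy and Páles [2, Theorem 1 and Corollary 1]. Let $d=1$, and assume their property $[Z_1]$: each $\psi(x,\cdot)$ changes sign at a point $\vartheta_1(x)$ and vanishes there. They proved that the following are then equivalent:

- the estimator exists for all weighted samples;
- it exists for all weighted samples of size two;
- $-\psi(x,\cdot)/\psi(y,\cdot)$ is strictly increasing on $(\vartheta_1(x),\vartheta_1(y))$ whenever $\vartheta_1(x)<\vartheta_1(y)$.

Without $[Z_1]$, and for unweighted samples, their necessary conditions and their sufficient conditions differ. They propose the case of a multidimensional parameter for future research. Their later papers on axiomatic characterization [3] and monotone representation [4] also concern a real parameter.

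Several other works are related. Quah and Strulovici [11] characterized, by a pairwise ratio condition, the families of real functions whose positive combinations have the single crossing property. In higher dimensions, Kiss and Páles [7] constructed deviation means from strictly monotone maps, and Tóth [12] studied generalized inverses of such maps. Strict monotonicity is not necessary in Problem 1. Hanneke et al. [5] showed that the minimizer of a convex combination of strictly convex functions on $\mathbb R^d$ also minimizes a combination of $d+1$ of them. There uniqueness comes from convexity, whereas here it has to be deduced from the small samples.

Section 2 deals with Problem 1. Theorem 2.4 reduces it, for generalized estimators, to samples of size $d+1$, without any assumption on $\psi$. Theorem 2.6 does the same for usual estimators, with size $2d$. Under continuity and a boundary condition, both theorems also give criteria in terms of linear inequalities. Theorem 2.7 closes the two gaps mentioned above for $d=1$. Section 3 treats Problem 2. The examples of Section 4 show that $d+1$ and $2d$ cannot be lowered. Thus the sample size two in [2] has two different multidimensional counterparts. Sections 5, 6 and 7 contain the proofs.

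Two questions are left open. We do not know whether continuous dependence on the weights can be omitted from both the hypothesis and the conclusion of Theorem 2.6. Nor do we know whether continuity is needed in part (ii) of Theorem 3.1 when $d\ge2$.

## 2 Notions and results on existence and uniqueness

**2.1 Definition.** A point $\vartheta\in\Theta$ is a *point of sign change* for $f:\Theta\to\mathbb R^d$ if
$$\langle f(t),\vartheta-t\rangle>0\qquad\text{for all } t\in\Theta\setminus\{\vartheta\}. \tag{2.1}$$

For $d=1$, this is the definition in [2]. In general, it is the strict form of the variational inequality of Minty [9]. For example, if a convex function on $\Theta$ has a unique minimizer $\vartheta$, and $-f(t)$ is any of its subgradients at $t$, then (2.1) holds.

**2.2 Remark.** (i) There is at most one point of sign change, because the inequalities for two such points contradict each other at their midpoint. If $\vartheta$ is one, then $f$ has no zero different from $\vartheta$.

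(ii) If $f$ is continuous at $z\in\Theta$ and $\langle f(t),z-t\rangle\ge0$ for all $t\in\Theta$, then $f(z)=0$. To see this, take $t=z+\varepsilon f(z)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$.

(iii) A common point of sign change of finitely many functions is a point of sign change for their convex combinations. This is the convexity of level sets familiar from the work of Osband [10]. □

**2.3 Definition.** We say that $\psi$ has the property

- $[C]$ if $\psi(x,\cdot)$ is continuous for every $x\in X$;
- $[T_n^\lambda]$, where $\lambda\in\Lambda_n$, if $\psi_{\mathbf x,\lambda}$ has a point of sign change for every $\mathbf x\in X^n$; this point, denoted by $\vartheta_\psi(\mathbf x,\lambda)$, is the *weighted generalized $\psi$-estimator*;
- $[T_n]$ if it has $[T_n^\lambda]$ for $\lambda=(1,\dots,1)$;
- $[W_n]$ if it has $[T_n^\lambda]$ for every $\lambda\in\Lambda_n$;
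- $[U_n]$ if (1.1) is well posed for every $\mathbf x\in X^n$, that is, it has exactly one solution for each $\lambda\in\Lambda_n$, and the solution is continuous in $\lambda$;
- $[B]$ if, for every finite $Y\subseteq X$, there are a compact convex set $K\subset\Theta$ and an interior point $c$ of $K$ such that $\langle\psi(x,t),c-t\rangle\ge0$ for all $x\in Y$ and $t\in\partial K$.

The first three notations follow [2]. Since zero weights are allowed, $[W_n]$ implies $[W_m]$, and $[U_n]$ implies $[U_m]$, for $m\le n$. If $d=1$, then $[T_1]$ implies $[B]$: take an interval $K$ whose interior contains the one-point estimators of the elements of $Y$.

Our first main result is the following.

**2.4 Theorem.** *For an arbitrary function $\psi:X\times\Theta\to\mathbb R^d$, the following assertions are equivalent.*

*(i) $\psi$ has the property $[W_{d+1}]$.*

*(ii) $\psi$ has the property $[T_n^\lambda]$ for all $n\in\mathbb N$ and $\lambda\in\Lambda_n$.*

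*If they hold and $\mathbf x\in X^n$, then $\vartheta_\psi(\mathbf x,\cdot)$ is continuous. Moreover, every $\lambda\in\Delta_n$ is a convex combination of vectors $\mu\in\Delta_n$ that have at most $d+1$ nonzero coordinates and satisfy $\vartheta_\psi(\mathbf x,\mu)=\vartheta_\psi(\mathbf x,\lambda)$.*

*If $\psi$ has $[C]$ and $[B]$, then (i) and (ii) are also equivalent to the following.*

*(iii) For all $x_1,\dots,x_{d+1}\in X$ and all distinct $s,t\in\Theta$, there is $u\in\mathbb R^d$ such that*
$$\langle\psi(x_i,t),t-s\rangle<\langle\psi(x_i,s),u\rangle,\qquad i=1,\dots,d+1. \tag{2.2}$$

With the particular choice $u=t-s$, condition (2.2) is the strict monotonicity of $-\psi(x_i,\cdot)$. Allowing an arbitrary $u$ makes the condition necessary as well as sufficient.

**2.5 Corollary.** *Let $\psi,\varphi:X\times\Theta\to\mathbb R^d$ have the property $[W_{d+1}]$. If their estimators agree on all weighted samples of size $d+1$, then they agree on all weighted samples.*

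If $d=1$ and $\psi$ has $[C]$ and $[T_1]$, then $[W_n]$ and $[U_n]$ are equivalent. For $d\ge2$, a unique zero need not satisfy (2.1), and usual estimators require a separate theorem. This is our second main result.

**2.6 Theorem.** *If $\psi$ has the property $[C]$, then the following assertions are equivalent.*

*(i) $\psi$ has the property $[U_{2d}]$.*

*(ii) $\psi$ has the property $[U_n]$ for all $n\in\mathbb N$.*

*If $\psi$ also has $[B]$, then they are equivalent to the following.*

*(iii) For all $x_1,\dots,x_{2d}\in X$ and all distinct $s,t\in\Theta$, there are $u,v\in\mathbb R^d$ such that*
$$\langle\psi(x_i,t),v\rangle<\langle\psi(x_i,s),u\rangle,\qquad i=1,\dots,2d.$$

For a real parameter, explicit criteria are available without continuity, and they cover unweighted samples too. Let $d=1$ and let $\psi$ have $[T_1]$. For $x,y\in X$, put
$$I_{x,y}:=\{t\in\Theta:\psi(x,t)<0<\psi(y,t)\},\qquad r_{x,y}(t):=-\frac{\psi(x,t)}{\psi(y,t)}\quad(t\in I_{x,y}).$$
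Under $[Z_1]$, the set $I_{x,y}$ is the (possibly empty) interval $(\vartheta_1(x),\vartheta_1(y))$. In general, it may contain the endpoints. For $s<t$ in $\Theta$, let $X_{s,t}$ be the union of all pairs $\{x,y\}$ for which $s,t\in I_{x,y}$ and $r_{x,y}(s)=r_{x,y}(t)$.

**2.7 Theorem.** *Let $d=1$ and let $\psi$ have the property $[T_1]$.*

*(i) Suppose that every $r_{x,y}$ is increasing, and let $\lambda\in(0,\infty)^n$. Then $\psi$ has $[T_n^\lambda]$ if and only if*
$$\sum_{i=1}^n\lambda_i\psi(x_i,s)\ne0\qquad\text{for all } s<t \text{ in }\Theta\text{ and } x_1,\dots,x_n\in X_{s,t}. \tag{2.3}$$

*(ii) Let $A\subseteq\mathbb N$ be infinite, for example $A=\mathbb N$. Then $\psi$ has $[T_n]$ for all $n\in A$ if and only if every $r_{x,y}$ is increasing and (2.3) holds with $\lambda=(1,\dots,1)$ for all $n\in A$.*

*(iii) $\psi$ has $[W_n]$ for all $n\in\mathbb N$ if and only if every $r_{x,y}$ is strictly increasing.*

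Part (iii) contains parts (v) and (vi) of [2, Theorem 1]. It is the strict counterpart of the ratio criterion of Quah and Strulovici [11]. The necessity of monotonicity in (ii) is, apart from the endpoints, part (iv) of [2, Theorem 1]. The new ingredient is condition (2.3).

## 3 Zeros and points of sign change of ψ-expectation functions

In this section, $X$ is a measurable space, $\psi(\cdot,t)$ is measurable for each $t$, and $\xi$ is an $X$-valued random variable with $\mathbb E\|\psi(\xi,t)\|<\infty$ for all $t\in\Theta$. Put $F(t):=\mathbb E(\psi(\xi,t))$. For a finite set $S\subset\Theta$, let
$$K_S:=\{z\in\Theta:\langle F(t),z-t\rangle\ge0\text{ for all }t\in S\}.$$

**3.1 Theorem.** *(i) If $\psi$ has $[C]$ and $[U_{2d}]$, then $F$ has at most one zero.*

*(ii) If $\psi$ has $[W_{d+1}]$, then every zero of $F$ is a point of sign change. If, in addition, $F$ is continuous, then it has a point of sign change if and only if $K_S$ is compact for some finite $S$.*

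*(iii) If $d=1$ and $\psi$ has $[W_2]$, then $F$ has a point of sign change if and only if $F(s_0)\ge0\ge F(t_0)$ for some $s_0,t_0\in\Theta$.*

In view of Theorem 2.7(iii), the last part extends the main theorem of [2, Section 3] to functions without the property $[Z_1]$.

## 4 Examples showing the optimality of the results

**4.1 Proposition.** *For every $d\in\mathbb N$, there are a set $X$ with $d+1$ elements and a function $\psi:X\times\mathbb R^d\to\mathbb R^d$, smooth in its second variable, that has $[B]$ and $[W_d]$ but not $[T_{d+1}]$.*

**4.2 Proposition.** *For every $d\in\mathbb N$, there are a set $X$ with $2d$ elements and a function $\psi:X\times\mathbb R^d\to\mathbb R^d$, smooth in its second variable, that has $[B]$, $[T_1]$ and $[U_{2d-1}]$, while $\sum_{x\in X}\psi(x,\cdot)$ has infinitely many zeros.*

Without weights, no finite sample size is decisive. Barczy and Páles [2] showed that $[T_n]$ implies $[T_m]$ if $m$ divides $n$, and that this can fail otherwise. Divisibility is in fact the only restriction on the whole set of admissible sizes.

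**4.3 Proposition.** *Let $A\subseteq\mathbb N$ be a nonempty set containing all divisors of its elements. There are a countable set $X$ and a function $\psi:X\times\mathbb R\to\mathbb R$ with the property $[C]$ that has $[T_n]$ if and only if $n\in A$.*

**4.4 Example.** Condition (2.3) cannot be checked on pairs of points. Let
$$h(t):=\max(-t,0)-\max(t-1,0),\qquad t\in\mathbb R. \tag{4.1}$$
Put $X:=\{1,\sqrt2,-1-\sqrt2\}$ and $\psi(x,t):=x+h(t)$. An unweighted sample has no estimator exactly when $x_1+\dots+x_n=0$. This never happens for a sample with at most two distinct values, but it happens for the sample consisting of all three. So every restriction of $\psi$ to two points of $X$ has $[T_n]$ for all $n$, whereas $\psi$ does not have $[T_3]$. In particular, the necessary conditions in parts (iii) and (iv) of [2, Theorem 1] are not sufficient. □

## 5 Proofs for Section 2

Besides separation of convex sets and Brouwer's fixed point theorem, we use two classical results.

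- *Carathéodory's theorem.* A point in the convex hull of a subset of $\mathbb R^m$ is a convex combination of at most $m+1$ points of that subset.
- *The Borsuk–Ulam theorem* [8, Theorem 2.1.1]. If $m\ge d$, then every continuous map from the $m$-dimensional unit sphere to $\mathbb R^d$ takes the same value at some pair of antipodal points.

The first lemma provides continuity in the weights even when $\psi$ has no regularity in $t$.

**5.1 Lemma.** *Let $f_k,f:\Theta\to\mathbb R^d$ have points of sign change $\vartheta_k,\vartheta$. If $f_k\to f$ pointwise, then $\vartheta_k\to\vartheta$.*

**Proof.** Suppose not. After passing to a subsequence, there is $r>0$ such that the closed ball of radius $r$ about $\vartheta$ lies in $\Theta$, and
$$\rho_k:=\|\vartheta_k-\vartheta\|\ge2r,\qquad u_k:=(\vartheta_k-\vartheta)/\rho_k\to u$$
for some unit vector $u$. Put $t:=\vartheta+ru$. Then $t\ne\vartheta_k$. Since $\rho_k/(\rho_k-r)\le2$, we have
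$$w_k:=\frac{\vartheta_k-t}{\rho_k-r}=u+\frac{\rho_k}{\rho_k-r}(u_k-u)\to u.$$
By (2.1), $\langle f_k(t),w_k\rangle>0$, so $\langle f(t),u\rangle\ge0$. But (2.1) for $f$ gives $-r\langle f(t),u\rangle>0$, a contradiction. □

The next lemma applies the Borsuk–Ulam theorem on the boundary of a simplex, in the spirit of the topological Radon theorem of Bajmóczy and Bárány [1].

**5.2 Lemma.** *Let $n\ge d+2$, and let $H:\partial\Delta_n\to\mathbb R^d$ be continuous. Then every $\lambda\in\Delta_n$ lies on a segment whose endpoints $\mu,\nu\in\partial\Delta_n$ satisfy $H(\mu)=H(\nu)$.*

**Proof.** If $\lambda\in\partial\Delta_n$, take $\mu=\nu=\lambda$. Otherwise, let $\Sigma$ be the unit sphere of $\{w\in\mathbb R^n:\sum_iw_i=0\}$. Its dimension is $n-2\ge d$. Each $w\in\Sigma$ has a negative coordinate, so
$$b(w):=\lambda+\frac{w}{\max_i(-w_i/\lambda_i)}$$
defines a continuous map $b:\Sigma\to\partial\Delta_n$. The Borsuk–Ulam theorem gives $w\in\Sigma$ with $H(b(w))=H(b(-w))$. The point $\lambda$ lies between $b(w)$ and $b(-w)$. □

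**5.3 Lemma.** *Let $\psi$ have $[C]$, and let $\mathbf x\in X^n$.*

*(i) If $\psi$ has $[B]$, then some compact set $K\subset\Theta$ contains a zero of $\psi_{\mathbf x,\lambda}$ for every $\lambda\in\Lambda_n$.*

*(ii) If each $\psi_{\mathbf x,\lambda}$, $\lambda\in\Lambda_n$, has exactly one zero, and these zeros lie in a compact subset of $\Theta$, then the zero is continuous in $\lambda$.*

**Proof.** (i) Take $K$ and $c$ from $[B]$ for $Y=\{x_1,\dots,x_n\}$. Let $f:=\psi_{\mathbf x,\lambda}$, and let $\Pi$ be the nearest point projection onto $K$. Brouwer's theorem gives $s\in K$ with $s=\Pi(s+f(s))$. This means that $\langle f(s),z-s\rangle\le0$ for all $z\in K$. If $f(s)\ne0$, it follows that $s\in\partial K$. The choice $z=c+\varepsilon f(s)$ with small $\varepsilon>0$ then gives $\langle f(s),c-s\rangle<0$, contrary to $[B]$.

(ii) Let $\lambda^{(k)}\to\lambda$ in $\Lambda_n$. By $[C]$, every cluster point of the corresponding zeros is a zero of $\psi_{\mathbf x,\lambda}$. Compactness and uniqueness imply convergence. □

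**Proof of Theorem 2.4.** Clearly (ii) implies (i). Assume (i). By induction, it is enough to derive $[W_n]$ from $[W_{n-1}]$ for $n\ge d+2$.

Fix $\mathbf x\in X^n$. By $[W_{n-1}]$, the function $\psi_{\mathbf x,\mu}$ has a point of sign change $H(\mu)$ for every $\mu\in\partial\Delta_n$. Convergence of the weights implies pointwise convergence of these functions, so $H$ is continuous by Lemma 5.1.

Given $\lambda\in\Delta_n$, take $\mu,\nu$ from Lemma 5.2. Then $\psi_{\mathbf x,\lambda}$ is a convex combination of $\psi_{\mathbf x,\mu}$ and $\psi_{\mathbf x,\nu}$, which have the same point of sign change. By Remark 2.2(iii), it is also a point of sign change for $\psi_{\mathbf x,\lambda}$. Rescaling the weights does not affect (2.1), so $[W_n]$ holds. This proves (ii).

The continuity of $\vartheta_\psi(\mathbf x,\cdot)$ follows from Lemma 5.1. If $\lambda\in\Delta_n$ has at least $d+2$ nonzero coordinates, apply the preceding argument to the observations with positive weight. It writes $\lambda$ as a convex combination of two vectors with the same estimator and fewer nonzero coordinates. Repeating this step finitely many times gives the required decomposition.

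We turn to (iii). Fix $\mathbf x\in X^{d+1}$ and $s\ne t$, and put $a_i:=\psi(x_i,s)$ and $b_i:=\langle\psi(x_i,t),t-s\rangle$. We claim that (2.2) has a solution $u$ if and only if
$$\lambda\in\Delta_{d+1},\quad\sum_i\lambda_ia_i=0\quad\Longrightarrow\quad\sum_i\lambda_ib_i<0. \tag{5.1}$$
Necessity follows by summation. Conversely, (5.1) says that the convex hull of the points $(a_i,b_i)$ misses the closed ray $\{0\}\times[0,\infty)$. Strict separation gives $u'\in\mathbb R^d$ and $\beta\ge0$ with $\langle a_i,u'\rangle-\beta b_i>0$ for all $i$. After a slight increase of $\beta$, we may assume that $\beta>0$. Then $u:=u'/\beta$ solves (2.2).

Thus (iii) says exactly that, for samples of size $d+1$, every zero of $\psi_{\mathbf x,\lambda}$ is a point of sign change. This follows from (i) by Remark 2.2(i). Under $[C]$ and $[B]$, it implies (i), because a zero exists by Lemma 5.3(i). □

**Proof of Corollary 2.5.** Decompose $\lambda\in\Delta_n$ as in Theorem 2.4, applied to $\psi$. Every vector $\mu$ in the decomposition satisfies
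$$\vartheta_\varphi(\mathbf x,\mu)=\vartheta_\psi(\mathbf x,\mu)=\vartheta_\psi(\mathbf x,\lambda).$$
Now apply Remark 2.2(iii) to the functions $\varphi_{\mathbf x,\mu}$. □

**Proof of Theorem 2.6.** For the equivalence of (i) and (ii), it is enough to derive $[U_n]$ from $[U_{n-1}]$ for $n\ge2d+1$. Note that then $n\ge d+2$.

Fix $\mathbf x\in X^n$. For $\mu\in\partial\Delta_n$, let $H(\mu)$ be the unique zero of $\psi_{\mathbf x,\mu}$. The map $H$ is continuous on each of the finitely many closed facets of $\Delta_n$, and hence on $\partial\Delta_n$. Therefore $K:=H(\partial\Delta_n)$ is a compact subset of $\Theta$.

*Step 1: existence and location of zeros.* For $\lambda\in\Delta_n$, take $\mu,\nu$ from Lemma 5.2. Then $H(\mu)=H(\nu)$ is a zero of $\psi_{\mathbf x,\lambda}$.

If $s$ is any zero of $\psi_{\mathbf x,\lambda}$, Carathéodory's theorem writes $0$ as a convex combination of at most $d+1<n$ of the vectors $\psi(x_i,s)$. Hence $s\in K$.

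*Step 2: uniqueness.* Let
$$D:=\{(s,t)\in\Theta^2:s<t\}\ \text{ if } d=1,\qquad D:=\{(s,t)\in\Theta^2:s\ne t\}\ \text{ if } d\ge2.$$
This set is connected. Indeed, it is convex if $d=1$. If $d\ge2$, then $\Theta$ with one point removed is path connected. So, for $r\in\Theta\setminus\{s,s'\}$, we can pass within $D$ from $(s,t)$ through $(s,r)$ and $(s',r)$ to $(s',t')$.

For $(s,t)\in D$, define
$$p_i(s,t):=(\psi(x_i,s),\psi(x_i,t))\in\mathbb R^{2d},\qquad m(s,t):=\min_{\|w\|=1}\ \max_{1\le i\le n}\langle w,p_i(s,t)\rangle.$$
The function $m$ is continuous. By separation, $m(s,t)\ge0$ if and only if $0$ is a convex combination of the $p_i(s,t)$. Equivalently, $s$ and $t$ are zeros of the same function $\psi_{\mathbf x,\lambda}$ for some $\lambda\in\Delta_n$.

Suppose that $m(s,t)=0$. Then $\sum_i\lambda_ip_i(s,t)=0$ for some $\lambda\in\Delta_n$. There is also a unit vector $w$ with $\langle w,p_i(s,t)\rangle\le0$ for all $i$. Consequently, all $p_i(s,t)$ with $\lambda_i>0$ lie in $w^\perp$, which has dimension $2d-1$. By Carathéodory's theorem in $w^\perp$, the origin is a convex combination of at most $2d$ of them. This gives a weighted sample of size at most $2d\le n-1$ with two zeros, a contradiction.

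Hence $m$ has constant sign on $D$. The open set $\Theta$ is not compact, so some pair in $D$ has a component outside $K$. By Step 1, $m$ is negative at that pair. Thus $m<0$ on all of $D$, which proves uniqueness. Step 1 and Lemma 5.3(ii) now give $[U_n]$.

Finally, by separation, (iii) says exactly that no weighted sample of size $2d$ has two distinct zeros. So (i) implies (iii). Under $[B]$, the converse follows from Lemma 5.3. □

**5.4 Lemma.** *Let $d=1$, and let $f:\Theta\to\mathbb R$ satisfy $f(s_0)\ge0\ge f(t_0)$ for some $s_0,t_0\in\Theta$. Then $f$ has no point of sign change if and only if*
$$f(s)\le0\le f(t)\qquad\text{for some } s<t \text{ in } \Theta. \tag{5.2}$$

**Proof.** If $\vartheta$ is a point of sign change, then (5.2) would give $t\le\vartheta\le s$, which is impossible. Conversely, suppose that (5.2) fails. Then $\vartheta:=\sup\{t:f(t)\ge0\}$ satisfies $s_0\le\vartheta\le t_0$, so $\vartheta\in\Theta$. To the right of $\vartheta$, the function $f$ is negative. If $s<\vartheta$, then $f(t)\ge0$ for some $t>s$, and hence $f(s)>0$. □

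**Proof of Theorem 2.7.** By $[T_1]$, every $\psi_{\mathbf x,\lambda}$ is positive to the left of all the one-point estimators of $x_1,\dots,x_n$, and negative to the right of them. So Lemma 5.4 applies to it.

(i) Fix $s<t$, and put $a_x:=\psi(x,s)$ and $b_x:=\psi(x,t)$. By $[T_1]$, the inequalities $a_x\le0\le b_x$ cannot both hold. Thus $X$ is the disjoint union of
$$N:=\{x:a_x,b_x<0\},\qquad P:=\{x:a_x,b_x>0\},\qquad M:=\{x:a_x\ge0\ge b_x,\ a_x\ne b_x\}.$$
We have $s,t\in I_{x,y}$ exactly when $x\in N$ and $y\in P$. On $N\cup P$, let $q_x:=b_x/a_x>0$. The inequality $r_{x,y}(s)\le r_{x,y}(t)$ becomes
$$q_y\le q_x\qquad(x\in N,\ y\in P), \tag{5.3}$$
with equality in the same cases.

The function $q$ is constant on $X_{s,t}$. Indeed, if $q_x=q_y$ and $q_{x'}=q_{y'}$ with $x,x'\in N$ and $y,y'\in P$, then $q_y\le q_{x'}=q_{y'}\le q_x=q_y$.

Now let $\mathbf x\in X^n$ and $f:=\psi_{\mathbf x,\lambda}$. If all $x_i$ lie in $X_{s,t}$ and $f(s)=0$, the constancy of $q$ gives $f(t)=0$. Then $f$ has no point of sign change.

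Conversely, suppose that $f(s)\le0\le f(t)$. By (5.3) and the finiteness of the sample, there is $c>0$ such that $q_{x_i}\le c$ whenever $x_i\in P$, and $q_{x_i}\ge c$ whenever $x_i\in N$. Then $b_{x_i}\le ca_{x_i}$ for all $i$, with strict inequality if $x_i\in M$. Summation gives
$$0\le f(t)\le cf(s)\le0.$$
Since the weights are positive, no $x_i$ lies in $M$, all $q_{x_i}$ equal $c$, and $f(s)=0$. The last equality forces the sample to meet both $N$ and $P$. Hence all $x_i$ belong to $X_{s,t}$, and (2.3) fails. By Lemma 5.4, this proves (i).

(ii) In view of (i), we need only show that the $r_{x,y}$ are increasing if $[T_n]$ holds for all $n\in A$. We use the density argument of [2]. Suppose that $r_{x,y}(s)>r_{x,y}(t)$ for some $s<t$ in $I_{x,y}$. For large $n\in A$, there is $k\in\{1,\dots,n-1\}$ with
$$r_{x,y}(t)<\frac{n-k}{k}<r_{x,y}(s).$$
Then $k\psi(x,\cdot)+(n-k)\psi(y,\cdot)$ is negative at $s$ and positive at $t$, contrary to $[T_n]$.

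(iii) If all $r_{x,y}$ are strictly increasing, then all $X_{s,t}$ are empty. After discarding zero weights, (i) applies. Conversely, if $r_{x,y}(s)\ge r_{x,y}(t)$ for some $s<t$ in $I_{x,y}$, then $\psi(x,\cdot)+r_{x,y}(s)\psi(y,\cdot)$ satisfies (5.2), so $[W_2]$ fails. □

## 6 Proofs for Section 3

**Proof of Theorem 3.1.** We use the well-known fact that the expectation of an integrable random vector with values in a set $E\subseteq\mathbb R^m$ lies in the convex hull of $E$. Indeed, otherwise $E$ lies on one side of a hyperplane through the expectation. The vector then lies in that hyperplane almost surely, and induction on $m$ gives a contradiction.

Applying this fact to $(\psi(\xi,t))_{t\in S}$, we find, for each finite $S\subset\Theta$, some $n\in\mathbb N$, $\mathbf x\in X^n$ and $\lambda\in\Delta_n$ such that
$$F=\psi_{\mathbf x,\lambda}\quad\text{on } S. \tag{6.1}$$

(i) If $F$ had two zeros, (6.1) would give a weighted sample with two zeros, contrary to Theorem 2.6.

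(ii) Let $F(s)=0$ and $t\ne s$, and use (6.1) with $S=\{s,t\}$. By Theorem 2.4, $\psi_{\mathbf x,\lambda}$ has a point of sign change, which must be its zero $s$. Hence $\langle F(t),s-t\rangle>0$. This proves the first assertion.

Now let $F$ be continuous. Each $K_S$ is nonempty, since it contains the estimator of a sample satisfying (6.1). These sets are closed in $\Theta$, and $K_S\cap K_{S'}=K_{S\cup S'}$. If one of them is compact, they therefore have a common point $z$. Remark 2.2(ii) gives $F(z)=0$, so $z$ is a point of sign change.

Conversely, let $\vartheta$ be a point of sign change for $F$, and let $Q\subset\Theta$ be a closed ball centred at $\vartheta$. For $z\in\partial Q$, the point $t:=(z+\vartheta)/2$ satisfies $\langle F(t),z-t\rangle<0$. With $t$ fixed, this inequality persists in a neighbourhood of $z$. By compactness, some finite $S$ satisfies $K_S\cap\partial Q=\emptyset$. The set $K_S$ is convex and contains $\vartheta$, so it is a closed subset of $Q$.

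(iii) Necessity is clear. By (6.1) and Theorem 2.4, the function $F$ cannot satisfy (5.2). Lemma 5.4 gives sufficiency. □

## 7 Proofs for Section 4

In the first two constructions, $\psi(x,t)+t$ is bounded. Hence $[B]$ holds, with $c=0$ and $K$ a large ball centred at $0$.

**Proof of Proposition 4.1.** Let $X$ be the vertex set of a $d$-dimensional simplex with barycentre $0$ whose boundary has distance at least $3$ from $0$. Choose a smooth function $\eta:\mathbb R^d\to[0,1]$ with $\eta(t)=0$ for $\|t\|\le1/2$ and $\eta(t)=1$ for $\|t\|\ge1$. Put
$$\psi(x,t):=x-\eta(t)t.$$

For $\mathbf x\in X^d$ and $\lambda\in\Delta_d$, the point $z:=\sum_i\lambda_ix_i$ lies on the boundary of the simplex, so $\|z\|\ge3$. We have
$$\langle\psi_{\mathbf x,\lambda}(t),z-t\rangle=\langle z-\eta(t)t,z-t\rangle.$$
This equals $\|z-t\|^2$ if $\|t\|\ge1$, and it is at least $\|z\|^2-2\|z\|>0$ if $\|t\|<1$. So $z$ is a point of sign change, and $[W_d]$ holds.

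On the other hand, $\sum_{x\in X}\psi(x,t)=0$ whenever $\|t\|\le1/2$. Thus $[T_{d+1}]$ fails. □

**Proof of Proposition 4.2.** Choose a smooth function $g:\mathbb R\to[-1,1]$ such that $g=0$ on $[-1,1]$ and $g(\tau)=2d(\tau-2)$ for $\tau$ near $2$. Let $e_1,\dots,e_d$ be the standard basis, and read indices modulo $d$. On the set $X:=\{y_1,\dots,y_d,z_1,\dots,z_d\}$ of $2d$ symbols, define
$$\psi(y_j,t):=g(t_{j+1})e_j-t,\qquad \psi(z_j,t):=4d\,e_j-t.$$

The function $\psi(z_j,\cdot)$ changes sign at $4d\,e_j$. Furthermore,
$$\langle\psi(y_j,t),-t\rangle=\|t\|^2-g(t_{j+1})t_j>0\qquad(t\ne0),$$
because $g(t_{j+1})\ne0$ implies $\|t\|>1$, and then $\|t\|^2>|t_j|$. Hence $[T_1]$ holds.

Consider a weighted sample of total weight $1$. Let $\alpha_j$ and $\beta_j$ be the total weights of $y_j$ and $z_j$. Equation (1.1) becomes
$$t_j=\alpha_jg(t_{j+1})+4d\beta_j,\qquad j=1,\dots,d. \tag{7.1}$$
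If the sample has size $2d-1$, then one of the $2d$ weights is zero.

*Case $\alpha_k=0$.* The $k$th equation determines $t_k$. The remaining equations then determine $t_{k-1},\dots,t_{k-d+1}$ successively. So there is exactly one solution, whatever the other coefficients are.

*Case $\beta_k=0$.* Compare (7.1) with the system obtained from it by replacing $\alpha_{k-1}$ with $0$. In both systems, the $k$th equation forces $|t_k|\le1$, and therefore $g(t_k)=0$. Thus the two systems have the same solutions. By the first case, there is exactly one.

All solutions of (7.1) lie in $[-1,4d+1]^d$. Lemma 5.3(ii) now gives $[U_{2d-1}]$.

Finally, if $\alpha_j=\beta_j=1/(2d)$ for all $j$, then $t=(\tau,\dots,\tau)$ solves (7.1) for every $\tau$ near $2$. □

**Proof of Proposition 4.3.** Let $X$ consist of a symbol $o$ and of symbols $y_k,z_k$ for $k\in\mathbb N\setminus A$. With $h$ from (4.1), put
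$$\psi(o,t):=-t,\qquad\psi(y_k,t):=h(t-2k)+1,\qquad\psi(z_k,t):=h(t-2k)+1-k.$$
A sum of $n$ such functions is continuous and decreasing, and it tends to $\mp\infty$ as $t\to\pm\infty$. Hence it has no point of sign change exactly when it vanishes on a nondegenerate interval.

On such an interval every summand must be constant. The intervals $[2k,2k+1]$ are disjoint, so the sample must consist of $y_k$ and $z_k$ for a single $k\notin A$. If $z_k$ occurs $j$ times, the value of the sum on $[2k,2k+1]$ is $n-jk$. Therefore $[T_n]$ fails if and only if $n$ has a divisor outside $A$, that is, if and only if $n\notin A$. □
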